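# A Short Proof of the Average-Case Variance Result for Extended Hamming Sketches

Claude

*Autonomous unpublished manuscript*

Rusu and Dobra showed that the Extended Hamming scheme (EH3), which is fast range-summable but only 3-wise independent, can replace the 4-wise independent schemes in AMS-sketches when the variance is averaged over uncorrelated data. Their analysis classifies fourth moments, counts them recursively, and ends with a modeling step. In this paper we prove the result without computing any fourth moment of EH3. On a domain of size $N=4^n$, the EH3 variables sum to $\pm\sqrt N$ for every seed, and it suffices to average over the data before averaging over the seed. One relation is arbitrary. The other is random, and we assume only that the product of the frequencies at two distinct points has the same mean for all pairs of points. We obtain the average variance exactly and show that it never exceeds that of a 4-wise independent scheme. The same computation gives the range-sum formula, the counting theorem, and the zero-variance corollary of the original analysis.

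Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*Query processing*; G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Sketches, size of join, fast range-summation, bent functions

## 1. INTRODUCTION

Relations that arrive as streams, or that are spread over many sites, are often too large for the size of their join to be computed exactly. AMS-sketches [Alon et al. 1996; Alon et al. 2002] estimate it from randomly signed sums of the frequencies. The classical error analysis asks for 4-wise independent signs, while input given as intervals asks for signs that can be summed quickly over a range. The EH3 scheme of [Feigenbaum et al. 2002] meets the second requirement but not the first. Its inventors showed that it is nevertheless accurate enough for the $L^1$-difference problem. A more recent alternative is the dyadic simulation of [Meng et al. 2022], which builds a different generator.

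The main result of [Rusu and Dobra 2007] is that, for size of join estimation on uncorrelated data, EH3 loses nothing on average against 4-wise independence. Their argument determines the fourth moments of the scheme (their Lemma 5.3). It then counts the positive and the negative ones with a recursion whose 64 base cases are checked by hand (their Theorem 5.4), and removes the terms with repeated indices. Finally, it models one index and one sign as independent random variables (their Equation (12)).

In this paper we replace all of these steps by an exchange of two expectations. As in the original analysis, the size of the domain is a power of 4. Our contributions are the following:

—We prove the average-case result from the single identity $(\sum_i\xi_i)^2=N$ (Theorem 4.1). One relation is arbitrary, and the other satisfies a precise form of the assumption that its frequencies are uncorrelated (Section 2.3).

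—We obtain the average variance exactly. The original Equation (12) is only an approximation, and it is negative on uniform data. We also derive that equation within the model that defines it (Section 4.3).

—We recover the other EH3 results of [Rusu and Dobra 2007], namely their Theorem 4.9, Lemma 5.3, Theorem 5.4, and Corollary 5.5, in a few lines each. We also treat self-joins, averaged over a random relabeling of the domain.

The ingredients have been used before. The identity above says that the nonlinear part of EH3 is a *bent* function [Rothaus 1976]. Our proof of it is the standard factorization over pairs of bits, which also underlies the earlier range-summation arguments for EH3. The quantity counted by Rusu and Dobra is known for every bent function [Carlet and Prouff 2003]. That fact can replace their recursion, but it leaves their other steps in place. Averaging over the data first is the *anticipated variance* technique of survey sampling [Isaki and Fuller 1982], where balanced designs play a role similar to that of our identity [Nedyalkova and Tillé 2008]. What we add is the observation that the range-sum over the whole domain already determines the average variance. None of the cited results is assumed in the proofs.

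Section 2 fixes the notation and the data model. Section 3 computes the range-sums. Section 4 proves the variance result and relates it to the original formulas, and Section 5 concludes.

## 2. PRELIMINARIES

In this section we define the estimator, the generating scheme, and the average to be computed. The domain is $I=\{0,\dots,N-1\}$, with $N=4^n$ and $n\ge1$. The symbols $E$ and $\mathrm{Var}$ always refer to the random signs, with the data held fixed.

### 2.1 AMS-Sketches

Let the relations $R$ and $S$ have nonnegative frequency vectors $r$ and $s$ over $I$. Their size of join is $\langle r,s\rangle=\sum_i r_is_i$, and we write $\|r\|^2=\langle r,r\rangle$. Given $\pm1$ random variables $\xi_i$, the sketches and the estimator are

$$X_R=\sum_i r_i\xi_i,\qquad X_S=\sum_i s_i\xi_i,\qquad X=X_RX_S .$$

If $E[\xi_i\xi_j]=0$ for $i\ne j$, then expanding the products gives

$$E[X]=\langle r,s\rangle,\qquad E[X_R^2]=\|r\|^2. \tag{1}$$

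The benchmark is a 4-wise independent family of uniform signs. For such a family the products $\xi_i\xi_j$, $i<j$, are orthonormal. Since $X-\langle r,s\rangle=\sum_{i<j}(r_is_j+r_js_i)\xi_i\xi_j$, we get the classical variance

$$\mathrm{Var}(X)_4=\sum_{i<j}(r_is_j+r_js_i)^2=\|r\|^2\|s\|^2-\langle r,s\rangle^2+2\sum_{i\ne j}r_ir_js_is_j. \tag{2}$$

Here and below, sums over $i\ne j$ run over ordered pairs.

### 2.2 Extended Hamming Scheme (EH3)

We identify $i\in I$ with its bits $i_0,\dots,i_{2n-1}$, where $i_0$ is the least significant. The seed is a uniformly random pair $(c,u)\in\{0,1\}\times\{0,1\}^{2n}$, and

$$\xi_i=(-1)^{c\,\oplus\,u\cdot i\,\oplus\,h(i)},\qquad h(i)=\bigoplus_{t=0}^{n-1}(i_{2t}\vee i_{2t+1}), \tag{3}$$

where $\oplus$ is XOR and $u\cdot i$ is the dot-product modulo 2.

If $v\ne0$, flipping a bit of $u$ at a position where $v$ has a 1 negates $(-1)^{u\cdot v}$. Therefore

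$$E\left[(-1)^{u\cdot v}\right]=0\quad\text{for } v\neq 0. \tag{4}$$

Taking $v=i\oplus j$ gives $E[\xi_i\xi_j]=0$ for $i\ne j$, so (1) holds for EH3.

### 2.3 Problem Formulation

[Rusu and Dobra 2007] state their independence assumptions informally: the frequencies of $S$ are unrelated to those of $R$ and to one another, and a frequency of $S$ is represented by the average one. We use the following precise condition, in which $E_D$ denotes expectation over the data.

*Definition* 2.1. A random frequency vector $s$ is **homogeneous** with parameter $b$ if it has finite second moments, is independent of the seed, and satisfies $E_D[s_ks_l]=b$ for all $k\ne l$.

The definition covers two natural readings of the informal assumptions:

—The frequencies are pairwise uncorrelated and have a common mean $\mu$. Then $b=\mu^2$.

—An arbitrary list of frequencies, of any skew, is placed on $I$ in uniformly random order. Then $b=\big((\sum_k s_k)^2-\|s\|^2\big)/\big(N(N-1)\big)$.

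Our problem is to **compute $E_D[\mathrm{Var}(X)]$ for EH3 when $r$ is arbitrary and $s$ is homogeneous**. A random $r$, independent of $s$ and of the seed, is handled by conditioning on it.

## 3. FAST RANGE-SUMMATION OF EH3

In this section we sum the EH3 variables over an aligned interval whose size is a power of 4. The formula is Theorem 4.9 of [Rusu and Dobra 2007].

THEOREM 3.1. *Let $0\le j\le n$ and $0\le q<4^{n-j}$, and let $Z_j$ be the number of $t$, $0\le t<j$, with $u_{2t}=u_{2t+1}=0$. For every seed,*

$$\sum_{i=q4^j}^{(q+1)4^j-1}\xi_i=(-1)^{Z_j}\,2^j\,\xi_{q4^j}.$$

*In particular, taking $j=n$,*

$$\Big(\sum_{i\in I}\xi_i\Big)^2=N. \tag{5}$$

PROOF. Put $a_t=(-1)^{u_{2t}}$ and $a'_t=(-1)^{u_{2t+1}}$. The indices in the interval are obtained from $q4^j$ by overwriting its $j$ lowest pairs of bits, which are all 00. By (3), writing 00, 01, 10, or 11 in pair $t$ multiplies the sign by $1$, $-a_t$, $-a'_t$, or $-a_ta'_t$, respectively. Hence the sum equals

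$$\xi_{q4^j}\prod_{t=0}^{j-1}(1-a_t-a'_t-a_ta'_t)=\xi_{q4^j}\prod_{t=0}^{j-1}\big(2-(1+a_t)(1+a'_t)\big).$$

A factor is $-2$ if $a_t=a'_t=1$, and it is $2$ otherwise. □

A nonempty interval $[\alpha,\beta)$ is summed in the usual way. For $j=0,1,\dots$, remove blocks of size $4^j$ from its two ends until it is empty or both end-points are multiples of $4^{j+1}$. Each round removes at most six blocks, so $O(1+\log(\beta-\alpha))$ variables are generated in total.

## 4. SIZE OF JOIN ESTIMATION

In this section we derive the variance results from (5). Section 4.1 completes the proof of the main result. Sections 4.2 and 4.3, which that proof does not use, treat self-joins and the original formulas.

### 4.1 Variance for EH3

The idea is that, because of (5), the average of $X_S^2$ over the data does not depend on the seed. It can therefore be pulled out of $E[X_R^2X_S^2]$, and only a second moment remains.

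THEOREM 4.1. *Let $|I|=4^n$, let $r$ be any frequency vector, and let $s$ be homogeneous with parameter $b$. Then*

$$E_D\big[\mathrm{Var}(X)_{\mathrm{EH3}}\big]=E_D\big[\mathrm{Var}(X)_4\big]-2b\sum_{i\ne j}r_ir_j. \tag{6}$$

*In particular, the average variance of EH3 is at most that of any 4-wise independent scheme.*

PROOF. Fix the seed. Homogeneity and (5) give

$$E_D[X_S^2]=E_D\big[\|s\|^2\big]+b\Big(\big(\textstyle\sum_k\xi_k\big)^2-N\Big)=E_D\big[\|s\|^2\big].$$

Multiply by $X_R^2$ and average over the finitely many seeds. By (1), we obtain $E_D\big[E[X^2]\big]=\|r\|^2E_D\big[\|s\|^2\big]$, and hence

$$E_D\big[\mathrm{Var}(X)_{\mathrm{EH3}}\big]=E_D\big[\|r\|^2\|s\|^2-\langle r,s\rangle^2\big].$$

This is the average of (2) without its last term. That term has average $2b\sum_{i\ne j}r_ir_j$, which is nonnegative because the frequencies are. □

The zero-variance result, Corollary 5.5 of [Rusu and Dobra 2007], needs only (5).

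COROLLARY 4.2. *If $|I|=4^n$ and both $r$ and $s$ are constant vectors, then $\mathrm{Var}(X)_{\mathrm{EH3}}=0$.*

PROOF. For every seed, $X=r_0s_0(\sum_i\xi_i)^2=r_0s_0N$. □

EXAMPLE 4.3. *Let $N=4$ and $r=(1,1,0,0)$, and let $s$ be a uniformly random rearrangement of $r$, so that $b=1/6$. EH3 generates the eight sign vectors in which one entry differs from the other three. Both schemes have variance 4 when $s=r$, and variance 3 for each of the four vectors $s$ that share one point with $r$. For $s=(0,0,1,1)$, the 4-wise variance is 4, while EH3 always returns $X=0$. The averages differ by $4/6=2\cdot\frac16\cdot2$, in agreement with (6).*

The next example shows that some assumption on the data is necessary.

EXAMPLE 4.4. *Let $r=s$ be the indicator vector of a largest set on which $h$ is constant, and let $M\ge N/2$ be the size of this set. With probability $1/N$ we have $u=0$, and then $X=M^2$. Since $E[X]=M$, the EH3 variance is at least $(M^2-M)^2/N$. By (2), the 4-wise variance is $2(M^2-M)$. The ratio is at least $(N-2)/8$.*

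### 4.2 Variance for Self-Joins

In a self-join, one relation cannot be held fixed while the other varies. We can instead relabel the two together. Let $\sum^*$ denote a sum over ordered quadruples $(i,j,k,l)$ of distinct indices.

PROPOSITION 4.5. *Let $N=4^n$, and let $r$ and $s$ be any frequency vectors, possibly equal. Apply to both the same uniformly random permutation of $I$, independent of the seed. Then*

$$E_D\big[\mathrm{Var}(X)_{\mathrm{EH3}}\big]=\mathrm{Var}(X)_4-\frac{2}{(N-2)(N-3)}\sum\nolimits^*r_ir_js_ks_l\ \le\ \mathrm{Var}(X)_4 .$$

PROOF. A fourth moment with a repeated index reduces to a second moment, on which the two schemes agree. A fourth moment with distinct indices vanishes for the 4-wise scheme. Thus, with $\xi$ denoting the EH3 variables,

$$\mathrm{Var}(X)_{\mathrm{EH3}}-\mathrm{Var}(X)_4=\sum\nolimits^*r_ir_js_ks_l\,E[\xi_i\xi_j\xi_k\xi_l].$$

For the all-ones vectors, Corollary 4.2 and (2) turn this into $\sum^*E[\xi_i\xi_j\xi_k\xi_l]=-2N(N-1)$. For general vectors, the random permutation leaves $\mathrm{Var}(X)_4$ unchanged and gives every coefficient $r_ir_js_ks_l$ the same mean, namely $\sum^*r_ir_js_ks_l$ divided by $N(N-1)(N-2)(N-3)$. Multiplying this mean by $-2N(N-1)$ gives the claim. □

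### 4.3 Direct Averaging vs Counting

We now recover the intermediate statements of [Rusu and Dobra 2007]. By (3) and (4),

$$E[\xi_i\xi_j\xi_k\xi_l]=\begin{cases}(-1)^{h(i)\oplus h(j)\oplus h(k)\oplus h(l)},&\text{if } i\oplus j\oplus k\oplus l=0,\\ 0,&\text{otherwise.}\end{cases} \tag{7}$$

This is their Lemma 5.3. Their Theorem 5.4 follows in closed form.

PROPOSITION 4.6. *Let $z_n$ and $y_n$ be the numbers of triples in $I^3$ on which $g(i,j,k)=h(i)\oplus h(j)\oplus h(k)\oplus h(i\oplus j\oplus k)$ equals 0 and 1, respectively. Then*

$$z_n=\frac{64^n+16^n}{2},\qquad y_n=\frac{64^n-16^n}{2}.$$

*Consequently $z_1=40$, $y_1=24$, and, for $n\ge2$, $z_n=40z_{n-1}+24y_{n-1}$ and $y_n=24z_{n-1}+40y_{n-1}$.*

PROOF. We have $z_n+y_n=N^3=64^n$. Summing (7) over all quadruples and using (5) gives $z_n-y_n=E[(\sum_i\xi_i)^4]=N^2=16^n$. This proves the closed forms. The right sides of the two recurrences are $32(z_{n-1}+y_{n-1})\pm8(z_{n-1}-y_{n-1})=(64^n\pm16^n)/2$. □

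It remains to derive their Equation (12). The function $g$ vanishes on the $eq_n=3N^2-2N$ triples with a repeated entry. The mean of $(-1)^g$ over the other triples is therefore

$$\frac{z_n-eq_n-y_n}{z_n-eq_n+y_n}=\frac{-2N(N-1)}{N(N-1)(N-2)}=-\frac{2}{N-2}.$$

Rusu and Dobra model the difference $\mathrm{Var}(X)_{\mathrm{EH3}}-\mathrm{Var}(X)_4$ by $\sum_{i,j,k\in I}r_ir_js_k(-1)^Gs_L$, where $L$ is uniform on $I$ and $(-1)^G$ is an independent sign with the mean just computed. The expectation of this expression factors as

$$-\frac{2\,(\sum_ir_i)^2\,(\sum_is_i)^2}{N(N-2)}, \tag{8}$$

which is the additional term of their Equation (12), with its constant evaluated.

The term (8) is not an exact difference of variances. For $N=4$ and all frequencies equal to 1, it predicts the variance $24-64=-40$, while the true value is 0. Theorem 4.1 supplies the exact counterpart. When the frequencies of $S$ are placed in uniformly random order, the additional term in (6) is

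$$-\frac{2\,\big((\sum_ir_i)^2-\|r\|^2\big)\big((\sum_is_i)^2-\|s\|^2\big)}{N(N-1)}.$$

It differs from (8) in omitting the diagonal terms of the two squares and in having $N-1$ in place of $N-2$.

## 5. CONCLUSIONS

In this paper we derived the average-case accuracy of EH3 from its range-sum formula. On a domain of size $4^n$, the square of the sum of all the signs is constant. For homogeneous data, this makes the mean square of one sketch the same for every seed, and the average variance follows from second moments alone. It is never larger than the average variance of a 4-wise independent scheme, and the variance is zero when both relations are uniform. As Example 4.4 shows, the comparison does not extend to worst-case data.
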